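\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{asmp}{\textbf{Assumption}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{rmk}{\textbf{Remark}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{sp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cT}{\mathcal T}
\newcommand{\pf}[1]{\smallskip\emph{\textbf{Proof of #1}:}}
\newcommand{\epf}{\hfill$\Box$\smallskip}
\allowdisplaybreaks

\title{\LARGE\bf Optimal Weight Estimation for Binary-Valued Networks\\ Without Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the binary-valued observation model of Xing, He, Fang and Johansson needs its disturbance. The model has no input to design, so the disturbance is its only apparent source of excitation. Without it, the data are one orbit of a deterministic map on a finite set. For $n$ agents with independent Gaussian weights and centered thresholds, we prove that this orbit reveals the network, and at a faster rate than a disturbed orbit. With $\alpha n$ observations and $n\to\infty$, the smallest relative mean square error has exact order $\alpha^{-2}$. Any fixed Gaussian disturbance forces order $\alpha^{-1}$ at best. The rate is attained by the Gaussian centroid of the weights consistent with the data. The main step shows that the quantization errors act as white noise on every large subset of the observation times.
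\end{abstract}

\section{INTRODUCTION}

Recovering who influences whom from recorded activity is a basic task in neuroscience, gene regulation and the study of opinions. Often the record is binary and the observer cannot intervene. Success then depends on whether the network explores enough of its state space by itself.

Xing, He, Fang and Johansson \cite{xing19} model this situation by agents that threshold a weighted sum of the previous binary outputs plus a Gaussian disturbance. They prove identifiability and the strong consistency of a recursive estimator, and \cite{xing23} adds a convergence rate. Both works fix the network size $n$. Their excitation comes from the disturbance, which makes every transition possible.

Large networks with random weights have been studied in statistical physics. \cite{ms} derives a mean-field inversion formula, and \cite{bo} computes learning curves by the replica method. For $T$ noisy observations, \cite{bo} finds an optimal squared error of order $n/T$. Its coefficient vanishes with the noise, which is read there as a sign of a faster rate in the limit. The covariance in our Theorem~\ref{exc} is also predicted in \cite{bo}, and \cite{clark} derives related linear descriptions by the cavity method. For one threshold unit with independent inputs, the fast noiseless learning curve is classical \cite{oh}.

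In a noiseless network the inputs are functions of the unknown weights, and the orbit may enter a cycle. Simulations and annealed calculations suggest that orbits are long \cite{bp,hwang}. The standard rigorous tool is Gaussian conditioning \cite{bolt,bm}. It uses up one direction of the weight matrix per step, so even its nonasymptotic versions \cite{lw} stop before $n$ steps. Accurate estimation needs many more than $n$ steps.

This paper determines the order of the optimal estimation error of the noiseless network. There are three contributions. First, the orbit stays nearly orthogonal to its past for $\alpha n$ steps, for every fixed $\alpha$. Second, every set of $Cn$ observation times is exciting in all but $o(n)$ directions. Third, the optimal root mean square error has order $n/T$. We know of no earlier proof even of consistency in this setting.

Two devices carry the analysis past $n$ steps. One is a reflection of a row of the weight matrix, which preserves the past orbit and changes the future. It is used as in the switching method for random graphs \cite{mckay}. The other is inclusion--exclusion, which recovers the spectral moments of a long orbit from small sets of time blocks. We also use the distance law of \cite{amari} and the approach to sample covariance matrices through quadratic forms \cite{bz}.

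Sections~\ref{II} and~\ref{III} give the notation and the problem. Section~\ref{IV} describes the orbit, Section~\ref{V} treats estimation, and Section~\ref{VI} lists what remains open. All proofs are in the Appendix.

\section{NOTATIONS}\label{II}

For $u,v\in\mathbb R^n$, put $\ip uv=u^Tv/n$ and $\|u\|=\ip uu^{1/2}$. Unit vectors refer to this norm, and $|u|$ is the Euclidean norm. Let $[u]_a$ be the largest norm $\|\cdot\|$ of a vector obtained by keeping at most $an$ entries of $u$ and setting the rest to zero. The \emph{operator norm of a family} $(v_j)$ is $\sup_{\|u\|=1}(\sum_j\ip u{v_j}^2)^{1/2}$.

For a matrix $M$, the operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. Its $i$th row is $M_i$, and $\tau(M)=\tr M/n$. Scalar functions act entrywise on vectors.

The letter $g$ denotes a standard Gaussian variable or vector, and $\Phi$ is the normal distribution function. Set $\kappa=\sqrt{2/\pi}$, $\gamma=1-2/\pi$ and $\ell=\lceil\log^2n\rceil$. A \emph{test function} $\psi$ is nonzero, odd, bounded, and Lipschitz on $(0,\infty)$. Put $\kappa_\psi=E\{g\psi(g)\}$ and $\|\psi\|_2^2=E\{\psi(g)^2\}$.

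The positive constants $c,C$ are absolute unless stated otherwise. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on parameters that are fixed as $n\to\infty$. We write w.h.p.\ for ``with probability $1-o(1)$''.

\section{PROBLEM FORMULATION}\label{III}

The model of \cite{xing19} is $Y_t=AS_{t-1}+D_t$, with $S_{t,i}=1$ if $Y_{t,i}>c_i$ and $S_{t,i}=0$ otherwise. We set $D_t=0$ and put each threshold at the middle of its agent's input range, $c_i=A_i\mathbf 1/2$. With $x_t=2S_t-\mathbf 1$ and $W=A$, the model becomes
\begin{equation}\label{model}
h_t=Wx_t,\qquad x_{t+1}=\sgn(h_t).
\end{equation}
We call $x_t$ the state and $h_t$ the field.

\begin{asmp}\label{A1}
The entries of $W$ are independent $N(0,1/n)$, and $x_0\in\{\pm1\}^n$ is fixed.
\end{asmp}

Assumption~\ref{A1} holds throughout. The data are $x_0,\dots,x_T$, where $T=\lceil\alpha n\rceil$ and $\alpha\ge1$ is fixed. The error of an estimator $\hat W$ is
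\[
\MSE(\hat W)=\tfrac1nE\|\hat W-W\|_F^2 .
\]
The zero estimator has error $1$. The data do not depend on the lengths of the rows, but these lengths are $1+o(1)$.

\section{THE ORBIT AND ITS EXCITATION}\label{IV}

\subsection{ABSENCE OF RETURNS}

Fix $k$, $\eta$ and $\delta$. Let $L$ be the largest multiple of $\ell^3$ below $\delta n$, and divide time into \emph{blocks} $B_b=[bL,(b+1)L)$. A \emph{chain} is a union of at most $k$ blocks, not necessarily adjacent. It is \emph{calm} if each of its states has a projection of norm at most $\eta$ on the span of its earlier states. Let $\mathcal C_b$ be the event that all chains formed from $B_0,\dots,B_b$ are calm.

\begin{thm}\label{calm}
For every $k$ and $\eta>0$ and all sufficiently small $\delta>0$, we have $P(\mathcal C_b)\to1$ for every fixed $b$. In particular, $\max_{s<t\le T}|\ip{x_s}{x_t}|\to0$ in probability.
\end{thm}

It follows that the agents are often close to their thresholds.

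\begin{lem}\label{marg}
Fix $\theta,\epsilon>0$. W.h.p., for every set $Z$ of agents, the number of pairs $(t,i)$ with $t<T$, $i\in Z$ and $|h_{t,i}|\le\theta$ is at most $2\theta|Z|T+O(n)$. If $\theta\le1$, it is at least $c\theta(|Z|-\epsilon n)T$.
\end{lem}

\subsection{PERSISTENT EXCITATION}

Write $x_{t+1}=\kappa Wx_t+(\sgn(h_t)-\kappa h_t)$. If the last term were white noise of variance $\gamma$, the state covariance would be
\[
\Gamma=\gamma\sum\nolimits_{j\ge0}\kappa^{2j}W^j(W^T)^j .
\]
W.h.p.\ $\gamma I\preceq\Gamma\preceq CI$. The next theorem justifies this description, even on sets of times chosen with full knowledge of $W$.

\begin{thm}\label{exc}
Fix $\alpha$, $\epsilon>0$ and a test function $\psi$. W.h.p., for every $\cT\subset[0,T)$ with $|\cT|\ge n$,
\begin{align}
\frac1{|\cT|}\sum_{t\in\cT}x_tx_t^T&=\Gamma+E_1+F_1,\label{exc1}\\
\frac1{|\cT|}\sum_{t\in\cT}\psi(h_t)x_t^T&=\kappa_\psi W\Gamma+\|\psi\|_2E_2+F_2,\label{exc2}
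\end{align}
where $\|E_j\|\le C\sqrt{n/|\cT|}$ and $\|F_j\|_*\le\epsilon n$.
\end{thm}

\section{THE ESTIMATOR AND ITS RATE}\label{V}

The values of row $i$ that are consistent with the data form the convex cone
\[
\mathcal K_i=\{a\in\mathbb R^n:\ x_{t+1,i}\,a^Tx_t>0,\ 0\le t<T\}.
\]
The likelihood is the indicator of $\mathcal K_1\times\dots\times\mathcal K_n$. So, given the data, $W_i$ has the law $N(0,I/n)$ restricted to $\mathcal K_i$. Let $\hat W^*_i$ be the mean of this law. Then $\hat W^*$ minimizes the $\MSE$.

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that, for every $\alpha\ge1$,
\[
\frac c{\alpha^2}\le\liminf_{n\to\infty}\MSE(\hat W^*)\le\limsup_{n\to\infty}\MSE(\hat W^*)\le\frac C{\alpha^2}.
\]
Consequently, for a general sequence $T=T(n)$, estimators with vanishing error exist if and only if $T/n\to\infty$.
\end{thm}

\begin{rmk}
A disturbance makes the rate worse. Add independent $N(0,\sigma^2)$ variables to the fields, and let the observer see even the real-valued fields. Then $\sqrt nW_i$ has posterior precision $I+\sum_tx_tx_t^T/(n\sigma^2)$. By Jensen's inequality, every estimator has $\MSE\ge\sigma^2/(\sigma^2+T/n)$.
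\end{rmk}

\begin{rmk}
The rows are estimated separately. One sample from each of the $n$ log-concave posteriors has error exactly $2\,\MSE(\hat W^*)$, so it also attains the optimal rate.
\end{rmk}

\section{CONCLUSION}\label{VI}

A large random network of binary agents is excited by its own quantization errors, and removing the disturbance squares the rate at which it is learned. The results cover Gaussian weights, centered thresholds, and the limit $n\to\infty$ at fixed $T/n$. General thresholds, the exact constant, and the rate when $T$ is a higher power of $n$ remain open. So does the question of whether a recursion like that of \cite{xing19} attains the same rate.

\section*{APPENDIX}

We may assume that $k\ge2$, that $\eta$ is below a small absolute constant, and that $\delta$ is small in terms of $k$ and $\eta$. Nets, Gaussian isoperimetry, bounds on Gaussian singular values, and the Bernstein and Hanson--Wright inequalities are used as in \cite{versh}.

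\subsection{QUERIES AND ADVICE}

A \emph{procedure} learns about $W$ only by querying products $Wv$. It chooses each $v$ from earlier answers and independent randomness. Let $\Pi$ project on the span of the queries made so far, and put $H=W\Pi$. Given the history, we may write
\begin{equation}\label{cond}
W=H+\tilde W(I-\Pi),
\end{equation}
where $\tilde W$ is a fresh matrix as in Assumption~\ref{A1} \cite{bolt,bm}. Equivalently, $W$ maps the Gram--Schmidt basis of the queries to independent standard Gaussian vectors.

A procedure may also read a fixed string, its \emph{advice}. After a union bound over all strings, the advice may be chosen with knowledge of $W$. We often use the following bound. If $m$ successive events each have conditional probability at most $q$, then $j$ or more of them occur with probability at most $\binom mjq^j$.

When a state $x$ is about to be queried, put
\[
p=\Pi x,\qquad w=Wp,\qquad \rho=(1-\|p\|^2)^{1/2}.
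\]
By \eqref{cond}, $Wx=w+\rho g$ with a fresh $g$. The next state is $x^+=m+z$, where $m=\phi_\rho(w):=2\Phi(w/\rho)-1$. The entries of $z$ are independent and centered. If $\rho\ge0.9$, then $\|m\|\le\|w\|$.

Let $Q$ be a projection of rank at most $d$ that is fixed before $g$. Hoeffding's lemma and Gaussian integration give $Ee^{|Qz|^2/4}\le2^{d/2}$. Hence
\begin{equation}\label{kick}
P\{\|Qz\|^2>2d/n+u\}\le e^{-nu/4}.
\end{equation}
In particular, $P\{\|Qz\|>\zeta\}\le e^{-\zeta^2n/8}$ if $d\le\zeta^2n/4$.

A \emph{grid vector} has entries in $n^{-1}\mathbb Z\cap[-n,n]$. The \emph{companion} of $x^+$ is a grid vector nearest to $m$. To \emph{follow} an orbit is to query each companion just before its state. Suppose that all queries between $x$ and $x^+$ are determined before $g$. Then so is the projection $\Pi^+$ in force when $x^+$ is queried, and $p^+=\Pi^+x^+$ satisfies
\begin{equation}\label{rec}
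p^+=\phi_\rho(Wp)+e,\qquad\|e-\Pi^+z\|\le1/n .
\end{equation}

The \emph{replay} of a chain receives the first state of each block as advice. It queries the states in order, without companions. There are at most $2^{kn}$ advice strings.

\begin{lem}\label{count}
Fix $\theta=\theta(n)$ and $e^{O(n)}$ rules, each of which marks pairs $(t,i)$ before $x_t$ is queried. With probability at least $1-e^{-n}$, the following hold for every replay, as long as it stays calm.

(a) Of $m$ pairs marked by a rule, at most $2\theta m+O(n)$ have $|h_{t,i}|\le\theta$. If $\theta\le1$ and all marked pairs have $|w_{t,i}|\le1$, at least $c\theta m-O(n)$ do. If $\theta=o(1/n)$, only $o(n)$ do.

(b) Let $\|W\|\le3$, and let $U$ be spanned by at most $n^{0.7}$ grid vectors. Then all but $O(n^{0.7}\log n)$ states have a projection of norm at most $4\eta$ on the span of $U$ and the earlier states.
\end{lem}

\pf{Lemma~\ref{count}}
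(a) At each time the events are conditionally independent. Their probabilities are at most $\theta$, and at least $c\theta$ in the second case. Let $X$ be the count and $S$ the sum of the probabilities. Then $\exp(\lambda X-(e^\lambda-1)S)$ is a supermartingale. Take $\lambda=1$, $\lambda=-1$ and $e^\lambda=1/(n\theta)$ in turn, and apply a union bound.

(b) Except at the start of a block, a state equals $m+z$ with $\|m\|\le3\eta$. For fixed $U$, the projection of $z$ exceeds $\eta$ with conditional probability at most $e^{-\eta^2n/8}$. There are $e^{O(n^{1.7}\log n)}$ choices of $U$.
\epf

\subsection{STABILITY OF THE CONDITIONAL MEAN}

Let $\spn(M)$ be the maximum of $|\ip u{Mv}|$ over unit vectors with at most $an$ nonzero entries. For $q=1,2$, call $M$ \emph{$q$-tame} if
\[
\|M^j\|\le j+1+q,\quad\spn(M^j)\le q\varepsilon_0\qquad(1\le j\le J).
\]
Call $M$ \emph{regular} if $\|M\|\le7$ and
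\[
\|(\kappa M)^j\|\le C_0\,0.81^j\ \ (j\ge0),\quad
\sum_{j\ge1}\Big(\frac\kappa{0.9}\Big)^j\spn(M^j)\le\frac14 .
\]

\begin{lem}\label{tame}
The absolute constants $C_0,J,\varepsilon_0,a$ and $\delta_0>0$ can be chosen so that the following hold whenever $\Pi$ has rank at most $\delta_0n$.

(a) W.h.p.\ $W$ is $1$-tame, and $1$-tame matrices are regular.

(b) If $H$ is $2$-tame, then $W$ is regular with conditional probability at least $1-e^{-cn}$.

(c) Suppose that $\|H\|\le4$ and $H$ is not $2$-tame. Then there are $J$ successive grid queries, called an \emph{audit}, whose answers show that $W$ is not $1$-tame with conditional probability at least $1-e^{-cn}$.
\end{lem}

\pf{Lemma~\ref{tame}}
By \cite{by}, $\limsup_n\|W^j\|\le j+1$ almost surely for each $j$. Gaussian isoperimetry then gives $\|W^j\|\le j+2$ for $j\le J$ with probability $1-e^{-cn}$. The same holds for $\tilde W$.

Let $\|H\|\le4$, let $V$ be the range of $\Pi$, and fix unit vectors $u,v$. Query $v_j=W^jv$ for $j<J$. Then $v_{j+1}=Hv_j+y_j$, where $y_j=W(I-\Pi)v_j$ is a combination of at most $J$ fresh Gaussian vectors. For any $\epsilon>0$ and small $\delta_0$, with probability $1-e^{-c(\epsilon,J)n}$,
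\[
\|y_j\|\le(1+\epsilon)\|v_j\|,\qquad\|\Pi y_j\|+|\ip u{y_j}|\le\epsilon\|v_j\|.
\]
Now $v_j=H^jv+\sum_{i<j}H^{j-1-i}y_i$ and $H=H\Pi$. For $\epsilon$ small in terms of $J$ and $\varepsilon_0$, we obtain
\begin{align}
|\ip u{(W^j-H^j)v}|&\le\varepsilon_0/2,\label{au1}\\
\|v_j\|&\le\|H^j\|+\|v_{j-1}\|+1.\label{au2}
\end{align}
Applying \eqref{au1} to a pair that violates $2$-tameness proves (c). Rounding the queries adds only $O(1/n)$.

For small $a$, a union bound over supports and nets in \eqref{au1} gives $\spn(W^j-H^j)\le\varepsilon_0$. With $H=0$, this proves the first claim of (a).

Now let $H$ be $2$-tame, so that $\|W\|\le7$ and $\spn(W^j)\le3\varepsilon_0$. The matrix $\tilde W\Pi$ is conditionally independent of $W$. For small $\delta_0$, \eqref{au2} and a net therefore give $\|W^jv\|\le Cj^2$ for all unit $v\in V+\tilde WV$. The identity
\[
W^j=\tilde W^j+\sum\nolimits_{i<j}W^{j-1-i}(W-\tilde W)\Pi\tilde W^i
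\]
yields $\|W^j\|\le Cj^4$ for $j\le J$, with $C$ independent of $J$. If $CJ^4\le1.01^J$, submultiplicativity gives $\|W^j\|\le C_0\,1.01^j$ for all $j$, with $C_0$ independent of $J$. Regularity follows for $J$ large and $\varepsilon_0$ small. This last step also applies to $1$-tame matrices.
\epf

\begin{lem}\label{stab}
There is an absolute $\eta_0>0$ with the following property. Let $W$ be regular and $\|e_t\|\le\eta_0$. Define $p_0=e_0$ and $p_{t+1}=\phi_{\rho_t}(Wp_t)+e_{t+1}$, where $\rho_t^2=1-\|p_t\|^2$. Put
\[
\bar p_t=\sum_{s\le t}(\kappa W)^{t-s}e_s,\qquad\nu_t=[Wp_t]_{50\|p_t\|}+\|p_t\|^2 .
\]
Then
\begin{align}
\|p_t\|+\|\bar p_t\|&\le C\sum\nolimits_{s\le t}0.95^{t-s}\|e_s\|\le0.1,\label{st1}\\
\nu_t&\le C\sum_{s\le t}0.9^{t-s}\big([W\bar p_s]_{50\|p_s\|}+\|p_s\|^2\big).\label{st2}
\end{align}
Moreover, for every test function $\psi$,
\begin{equation}\label{st3}
\|E_g\psi(Wp_t+\rho_tg)-\kappa_\psi Wp_t\|\le C(\psi)\nu_t .
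\end{equation}
\end{lem}

\pf{Lemma~\ref{stab}}
For $\rho\in[0.9,1]$, the function $E\psi(w+\rho g)$ is odd in $w$ and has bounded derivatives. Thus
\[
|E\psi(w+\rho g)-\kappa_\psi w|\le C(\psi)|w|\big(\min(w^2,1)+1-\rho^2\big).
\]
The set $S_t=\{i:(Wp_t)_i^2>\|p_t\|\}$ has at most $50\|p_t\|n$ elements. Splitting the coordinates along $S_t$ gives \eqref{st3} whenever $\rho_t\ge0.9$.

Let $\xi_t=\phi_{\rho_t}(Wp_t)-\kappa Wp_t$. Since $|\phi_\rho(w)-\kappa w|\le|w|$, the part of $\xi_t$ on $S_t$ has norm at most $\nu_t$. The rest has norm at most $C\|p_t\|^2$. We have
\begin{equation}\label{duh}
p_t=\bar p_t+\sum\nolimits_{s<t}(\kappa W)^{t-1-s}\xi_s .
\end{equation}
Assume inductively that \eqref{st1} holds up to time $t$. For small $\eta_0$, this gives $50\|p_s\|\le a$. Let $F_t$ be the sum in \eqref{st2}. Multiplying \eqref{duh} by $W$ gives
\[
\nu_t\le CF_t+\sum\nolimits_{j=1}^t\kappa^{j-1}\spn(W^j)\,\nu_{t-j}.
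\]
Here $F_{t-j}\le0.9^{-j}F_t$ and $\sum_j\kappa^{j-1}0.9^{-j}\spn(W^j)<1/2$. So \eqref{st2} follows by induction. Substituting it in \eqref{duh},
\[
\|p_{t+1}\|\le C\sum_{s\le t+1}0.9^{t+1-s}\|e_s\|+C\sum_{s\le t}0.9^{t-s}\|p_s\|^2 .
\]
These constants do not depend on the one in \eqref{st1}. For small $\eta_0$ the quadratic term is absorbed, which proves \eqref{st1} at time $t+1$.
\epf

\subsection{WHITENESS OF THE QUANTIZATION ERRORS}

Fix a test function $\psi$. In this subsection constants may depend on $\psi$, and $\lesssim$ and $\tilde O$ hide powers of $\log n$. Let $r^\psi(h)$ be $\psi(h)-\kappa_\psi h$, scaled so that $E\{r^\psi(g)^2\}=1$. A string of fields $(h_t)_{0\le t<\ell^3}$ is \emph{white for $M$} if
\begin{equation}\label{white}
|\ip{r(h_s)}{Mr'(h_t)}-\tau(M)1_{s=t}|\le n^{-0.01}
\end{equation}
for all $s,t\ge2\ell$ and all $r,r'\in\{r^{\sgn},r^\psi\}$, with $r=r'$ when $s=t$.

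A \emph{seed} is a triple $(f,w,\rho)$ with $\|f\|=1$, $\|w\|\le\eta_0/4$ and $\rho\in[0.9,1]$. For $g\in\mathbb R^n$, define
\begin{gather*}
W^gv=Wv+(g-Wf)\ip fv,\\
h_0=w+\rho g,\qquad h_{t+1}=W^g\sgn(h_t).
\end{gather*}
Thus $W^g$ is $W$ with the image of $f$ replaced by $g$. Call $g$ \emph{bad for $M$} if $W^g$ is regular, all $|h_{t,i}|$ with $t<\ell^3$ exceed $e^{-\ell^8}$, and the string is not white for $M$.

\begin{lem}\label{seed}
With probability at least $1-e^{-n\ell}$, the matrix $W$ satisfies $P_g\{g\text{ is bad for }M\}\le e^{-\ell^7}$ for all seeds and all $\|M\|\le1$.
\end{lem}

\pf{Lemma~\ref{seed}}
\emph{Step 1: removing $M$.} Suppose that the bound fails. After possibly negating or transposing $M$, there are $s\le t$ and $r,r'$ such that the difference in \eqref{white} exceeds $n^{-0.01}$ on a set of bad $g$ of measure at least $e^{-2\ell^7}$. Let $\mu$ be the Gaussian law conditioned on this set. Put $Z(g)=r(h_s)r'(h_t)^T-1_{s=t}I$. By Cauchy--Schwarz, $\|E_\mu Z\|_F^2/n\ge n^{-0.02}$.

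Take $2N$ independent samples $g^1,\dots,g^{2N}$, where $N=\lceil n^{0.6}\rceil$. Index the first half by $u$ and the second half by $v$. Define
\[
A_{uv}=\ip{r(h^u_s)}{r(h^v_s)},\qquad B_{uv}=\ip{r'(h^u_t)}{r'(h^v_t)} .
\]
The average of $\tr(Z(g^u)^TZ(g^v))/n$ over $u,v$ equals
\[
X=\frac n{N^2}\tr(A^TB)+1_{s=t}\Big(1-\frac1N\sum_{j\le2N}\|r(h^j_t)\|^2\Big).
\]
Under $\mu$ we have $EX\ge n^{-0.02}$ and $|X|\le Cn$. Hence, for unconditioned samples, with probability at least $n^{-2}e^{-4N\ell^7}\ge e^{-n}$, all samples are bad and $X>n^{-0.02}/2$. It suffices to show that, jointly in $W$ and the samples, this happens for some seed with probability at most $e^{-2n\ell}$.

Outside probability $e^{-cn\ell^2}$ we have $\|W\|\le\ell$. Rounding the seed to precision $e^{-\ell^9}$ then changes no sign. It changes $X$ and the first $\ell^3$ powers of each $W^g$ by less than any power of $1/n$. So Lemma~\ref{stab} still applies over $\ell^3$ steps. There are $e^{O(n\ell^9)}$ rounded seeds. We fix one and show that, outside probability $O(e^{-n\ell^{10}})$, regularity of all $W^{g^j}$ implies $X\lesssim n^{-0.1}$. Each estimate below has this failure probability.

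\emph{Step 2: a procedure.} Query $f$. Then follow the $2N$ orbits one after another, revealing $g^j$ when its orbit starts. Since $f$ has been queried, \eqref{rec} holds with $W^{g^j}$ in place of $W$. The initial input is $\phi_\rho(w)+\Pi^+z+O(1/n)$. Abandon an orbit when $\|\Pi^+z\|>\eta_0/2$. Finally, query all the vectors $\bar p$ of Lemma~\ref{stab}. The number of queries is at most some fixed $d\lesssim N$.

At each step let $\chi$ be the residual $r(h)$ or $r'(h)$ minus its conditional mean, and put $\chi=0$ after abandonment. Its entries are conditionally independent, centered and uniformly sub-Gaussian. We have three estimates.

(i) By \eqref{kick}, $\xi^2=(\|\Pi^+z\|^2-2d/n)_+$ satisfies $Ee^{n\xi^2/8}\le2$ conditionally. So $\sum\xi^2\lesssim1$, and $\tilde O(1)$ orbits are abandoned.

(ii) The families $(\Pi^+z)$ and $(\chi)$ have operator norm $\tilde O(1)$. Indeed, for a unit vector $y$ each member satisfies $Ee^{cn\ip y\cdot^2}\le2$ conditionally, and $y$ may be restricted to a net of size $5^n$.

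(iii) Let $G$ be the Gaussian matrix of images of the Gram--Schmidt basis, padded to $d$ columns. Then $G=G'+G''$, where $\|G''\|_F^2\lesssim n$ and $[G'y]_\theta\lesssim(\theta+N/n)^{1/2}|y|$ for all $y$ and $\theta$. Indeed, a Gaussian matrix has the property of $G'$ with probability at least $1/2$, by a union bound over sets of rows. Isoperimetry gives the decomposition.

\emph{Step 3: the conditional means.} Sum over the retained orbits and over times at least $\ell$. The initial inputs are then negligible. By (i) and \eqref{st1},
\[
\sum(\|p\|+\|\bar p\|)^2\lesssim\frac{N^2}n,\qquad\sum(\|p\|+\|\bar p\|)^3\lesssim1,
\]
where we used $N(N/n)^{3/2}\le C$.

For a unit vector $y$ and $i\le\ell^3$, all the vectors $((W^{g^j})^T)^iy$ lie in the span of $(W^T)^{i'}y$ and $(W^T)^{i'}f$, $i'\le\ell^3$. This space has dimension $\tilde O(1)$ and does not depend on $j$. So (ii) and regularity show that $(\bar p)$ has operator norm $\tilde O(1)$. Combining this with (iii) and the formula for $W^g$ gives
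\[
\sum[W^g\bar p]_{50\|p\|}^2\lesssim\sum\Big(\|p\|+\frac Nn\Big)\|\bar p\|^2+1\lesssim1 .
\]
By \eqref{st2} and \eqref{st3}, the residuals at times at least $2\ell$ differ from the vectors $\chi$ by a total squared norm $\tilde O(1)$. The abandoned orbits add only $\tilde O(1)$. Let $A^\chi,B^\chi$ be formed from the vectors $\chi$. By (ii),
\begin{equation}\label{AB}
\|A-A^\chi\|_F+\|B-B^\chi\|_F\lesssim1 .
\end{equation}

\emph{Step 4: the centered parts.} The conditional variance of $\chi_i$ is $1+O(\min(1,|w_i|)+\|p\|)$. The average of $\|w\|+\|p\|$ is $\tilde O(n^{-0.2})$. By Bernstein's inequality, the average of $\|\chi_t\|^2$ over either half is $1+\tilde O(n^{-0.2})$. The same then holds for $\|r'(h_t)\|^2$.

Let $a_i=N^{-1}\sum_u(\chi^u_{t,i})^2$. Exponential moments and a union bound over sets of rows give $\sum_i(a_i-C)_+\lesssim n/N$. Write
\[
\|B^\chi\|_F^2=\sum\nolimits_v(\chi^v_t)^TQ\chi^v_t,\quad Q=n^{-2}\sum\nolimits_u\chi^u_t(\chi^u_t)^T .
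\]
The conditional mean of the $v$th term is $Nn^{-2}\sum_ia_i\operatorname{Var}\chi^v_{t,i}$. These means sum to at most $N^2/n+\tilde O(1)$.

By (ii), $\|Q\|\lesssim1/n$ and $\|Q\|_F^2\lesssim N/n^2$. For $\lambda\le c/\|Q\|$, the Hanson--Wright estimate bounds the conditional moment generating function of each centered term by $e^{C\lambda^2\|Q\|_F^2}$. Taking $\lambda=n^{0.9}$ gives
\[
\|B^\chi\|_F^2\le N^2/n+\tilde O(n^{0.1}).
\]
The same bound holds for $A^\chi$.

If $s<t$, then $\tr((A^\chi)^TB^\chi)=\sum_v\ip{y_v}{\chi^v_t}$, where $y_v=\sum_uA^\chi_{uv}\chi^u_t$ is known before $\chi^v_t$. By (ii), $\sum_v\|y_v\|^2\lesssim N^2/n$. The sub-Gaussian martingale bound with the same $\lambda$ shows that the sum is $\tilde O(n^{0.1})$. In both cases \eqref{AB} gives $X\lesssim n^{-0.1}$.
\epf

Divide each block into \emph{segments} of length $\ell^3$. A \emph{matrix rule} assigns to each segment of a replay a matrix $M$ with $\|M\|\le1$. It may use earlier fields of the replay and independent randomness.

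\begin{lem}\label{seg}
Fix at most $e^{n\ell}$ matrix rules. W.h.p., for every calm replay and every rule, all but $O(n/\ell^5)$ segments are white for their matrices. Also, the states of any calm block form a family of squared operator norm $O(n/\ell^2)$.
\end{lem}

\pf{Lemma~\ref{seg}}
Before each segment, insert audits until $H$ is $2$-tame. Stop if the answers show that $W$ is not $1$-tame, or after $\ell$ audits in total. By Lemma~\ref{tame}(c), the second case occurs for some advice with probability at most $2^{kn}e^{-cn\ell}$. Stop also if the conditional probability of the exceptional event of Lemma~\ref{seed} exceeds $e^{-n}$. By Doob's inequality, this occurs for some advice with probability at most $2^{kn}e^{n-n\ell}$. Thus w.h.p.\ no replay stops.

Call a segment \emph{fresh} if $\|p\|\le4\eta$ at each of its steps. By Lemma~\ref{count}(b), a calm replay has $O(n^{0.7}\log n)$ segments that are not fresh.

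Let a segment start at $x$ with $\|p\|\le4\eta$, and put $f=(x-p)/\rho$. Then $(f,w,\rho)$ is a seed. The vector $g=Wf$ is independent of the history and of the restriction of $W$ to $f^\perp$, and $W^g=W$. By Lemma~\ref{tame}(b), $W$ is irregular with conditional probability at most $e^{-cn}$. The segment is fresh and has a field entry of modulus at most $e^{-\ell^8}$ with probability at most $n\ell^3e^{-\ell^8}$.

By Lemma~\ref{seed}, the segment is therefore fresh and not white with conditional probability at most $e^{-\ell^7/2}$. This happens $n/\ell^5$ times with probability at most $2^ne^{-n\ell^2/2}$. A union bound over rules and advice proves the first claim.

For the second claim, take $M=yy^T/n$ with $y$ in a net of unit vectors. It follows that the family $(\sgn(h_t)-\kappa h_t)$ has squared operator norm $O(n/\ell^2)$. The states are obtained from this family and the first state through the summable filter $((\kappa W)^j)_j$.
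\epf

\subsection{PROOFS OF THE MAIN RESULTS}

\pf{Theorem~\ref{calm}}
Call $W$ \emph{good} if it is $1$-tame and, for every $v\in\{0,\pm1\}^n$, at least $n/2$ entries of $Wv$ have modulus at least $\|v\|/100$. The second condition fails with probability at most $6^n(0.008)^{n/2}=o(1)$.

Choose $\zeta_1=c\eta$ so that inputs of norm at most $2\zeta_1$ give $\|p_t\|\le\eta$ in \eqref{st1}. Let $K=\lceil8(k+1)/\zeta_1^2\rceil$, and let $\zeta=c'\zeta_1/K$ with $c'$ small. Require $(k+5K)\delta\le\min(\zeta^2/4,\delta_0)$.

Following the orbit of $x_0$ and using \eqref{kick} and \eqref{st1} shows that $P(\mathcal C_0)\to1$. Assume that $P(\mathcal C_b)\to1$. Fix a union $\mathcal U$ of at most $k-1$ of the blocks $B_0,\dots,B_b$. Let $\mathcal E$ be the event that $\mathcal C_b$ holds and $\mathcal U\cup B_{b+1}$ is not calm. We must show that $P(\mathcal E)\to0$.

\emph{Step 1: switches.} Put $\omega=\sqrt{\log n}$. Let $W^{t,i}$ be $W$ with row $i$ reflected in the hyperplane $x_t^\perp$, so that
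\[
(W^{t,i}y)_i=(Wy)_i-2h_{t,i}\ip{x_t}y .
\]
A pair $(t,i)$ with $t\in B_b$ is a \emph{switch} if $|h_{t,i}|\le\omega/n$ and $W^{t,i}$ generates the same states $x_0,\dots,x_t$. Its next state then differs from $x_{t+1}$ exactly in bit $i$. The switch is \emph{harmful} if $W^{t,i}\in\mathcal E$.

Partition the matrices for which $(t,i)$ is a switch according to $x_0,\dots,x_t$. On each part the reflection is a fixed orthogonal map of that part onto itself. Hence
\begin{equation}\label{sw}
E\{1_{\mathcal E}\cdot\#\text{switches}\}=E\{\#\text{harmful switches}\}.
\end{equation}

\emph{Step 2: there are many switches.} We work w.h.p.\ on $\mathcal C_b$ and use Lemma~\ref{count}(a) repeatedly. Let $Z$ be the set of agents with $|h_{s,i}|\le1/(n\omega)$ at some time up to the end of $B_b$. Then $|Z|=o(n)$. Mark the pairs in $B_b$ with $i\notin Z$ and $|w_{t,i}|\le1$, treating $Z$ as advice. This gives at least $c\delta\omega n$ \emph{candidates}, that is, marked pairs with $|h_{t,i}|\le\omega/n$.

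If a candidate is not a switch, then $|h_{s,i}|\le2|h_{t,i}\ip{x_s}{x_t}|$ for some $s<t$. Since $i\notin Z$, this forces
\begin{equation}\label{sus}
|h_{s,i}|\le2\omega/n,\qquad|\ip{x_s}{x_t}|\ge1/(2\omega^2).
\end{equation}
There are $O(n\omega)$ pairs $(s,i)$ with the first property. By Lemma~\ref{seg}, each $s$ has $O(n\omega^4/\ell^2)$ times $t\in B_b$ with the second. So $O(n^2\omega^5/\ell^2)$ pairs $(t,i)$ satisfy \eqref{sus} for some $s$.

For each block $B'$ containing $s$, these pairs can be marked in advance in the replay of $B'\cup B_b$. Only $O(n)$ of them are therefore candidates. So there are at least $c\delta\omega n/2$ switches.

\emph{Step 3: attempts.} Call $t$ \emph{rich} if it carries at least $K$ harmful switches. Steps 3--5 show that, w.h.p.\ on $\mathcal C_b$, at most $n^{0.8}$ times are rich.

Consider the following procedure. It replays $\mathcal U\cup B_b$, and stops if its answers show that $W$ is not good. Its advice also lists up to $N=\lceil n^{0.6}\rceil$ times in $B_b$, each with $K$ distinct agents. The last $\ell+2$ times of the block are not allowed. There are $2^{kn}e^{o(n)}$ advice strings.

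After querying $x_t$ at a listed time, the procedure stops unless $\|\Pi x_{t+1}\|\le4\eta$. Otherwise it makes an \emph{attempt}, in which it follows the $K$ orbits of the matrices $W^{t,i}$ for $\ell$ rounds. These orbits start at distinct states, each one bit from $x_{t+1}$. Each update differs from $\sgn(Wy)$ in at most one bit, and is computable from $Wy$.

In each round, query the $K$ companions, record the $K$ projections $p$, and then query the $K$ states. Equation \eqref{rec} holds with error $3/\sqrt n$. For two of the states $y,y'$, let $d$ be their Hamming distance, and let $d^+$ be that of $\sgn(Wy)$ and $\sgn(Wy')$. The attempt \emph{fails}, and the replay resumes, if for some orbit or pair
\begin{itemize}
\item[(F1)] $\|\Pi^+z\|>\zeta$, or
\item[(F2)] $d^+$ differs from its conditional mean by over $\zeta n$, or
\item[(F3)] $1\le d\le3n/4$ and $d^+<c_1\sqrt{dn}$.
\end{itemize}
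Here $c_1$ is a small absolute constant. Until failure, \eqref{st1} gives $\|p\|\le C\eta$. The events (F1) and (F2) have exponentially small conditional probability.

For (F3), put $u=(y+y')/2$ and $v=(y-y')/2$. Then $u\perp v$, $\|u\|\ge1/2$ and $\|v\|^2=d/n$. The new signs differ at $i$ when $|(Wu)_i|<|(Wv)_i|$. Choose $\beta$ so that $v'=v-\beta u$ is orthogonal to $(I-\Pi)u$. Then $|\beta|\le C\eta\|v\|$.

Reveal $Wv'$ first. If $W$ is good and $\eta$ is small, at least $n/3$ indices have $|(Wv')_i|\ge\|v\|/200$ and $|(W\Pi u)_i|\le1$. The vector $W(I-\Pi)u$ is still fresh, and its entries have variance in $[1/5,1]$. So each such index independently has $|(Wu)_i|<\|v\|/400$ with probability at least $c\|v\|$, and then the signs differ. By Chernoff's bound, an attempt fails without the procedure stopping with conditional probability at most $e^{-c\sqrt n}$.

\emph{Step 4: after a success.} Compare $Wy=w+\tilde W(y-p)$ with $\tilde Wy$. The entries of $\tilde W(y-p)$ have density at most $1$ and are independent of $\tilde Wp$. So the two signs differ at $i$ with probability at most $|w_i|+\|p\|$. By the arcsine formula for Gaussian signs, in a successful attempt the overlap $q=\ip y{y'}$ obeys
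\[
|q^+-\tfrac2\pi\arcsin q|\le C(\|p\|+\|p'\|+\zeta).
\]
In particular $q\ge-1/2$, or $d\le3n/4$, throughout.

Since (F3) never occurs, $d\ge c_1^2n/8$ from round $\ell/2$ on. From then on we also have $\|p\|\le C\zeta$, by \eqref{st1}. In this range $|\frac2\pi\arcsin q|\le(1-c)|q|$. At the end of the attempt, all projections and pairwise overlaps are thus at most $C\zeta$. Each of the $K$ states then has a projection of norm at most $CK\zeta\le\zeta_1$ on the span of the other states and all past queries.

The procedure now leaves the replay. It follows the $K$ orbits in rotation, one step each, until the end of $B_{b+1}$. No companions are used in the first rotation. An orbit is dropped when $\|\Pi^+z\|>\zeta_1$.

Every query between two states of one orbit is determined before the first of them is queried. So \eqref{kick} and \eqref{rec} apply, the latter with error $3/\sqrt n$. All $K$ orbits are dropped with probability at most $(2KL)^Ke^{-(k+1)n}$.

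For an orbit that is never dropped, \eqref{st1} gives $\|p\|\le\eta$ throughout $B_{b+1}$. The queried span contains all its earlier states in $\mathcal U\cup B_{b+1}$. So it cannot come from a harmful switch.

\emph{Step 5: few times are rich.} By a union bound, w.h.p.\ no advice produces $N$ failures without a stop, and none produces $K$ dropped orbits. Suppose that $W$ is good, $\mathcal C_b$ holds, and more than $n^{0.8}$ times are rich.

Build the advice as the replay proceeds. List each allowed rich time at which $\|\Pi x_{t+1}\|\le4\eta$, together with $K$ of its harmful switches. Continue until an attempt succeeds or $N$ have failed. The attempts query at most $2K\ell N\le n^{0.7}$ grid vectors. By Lemma~\ref{count}(b), only $O(n^{0.7}\log n)$ rich times are skipped, so the rich times do not run out. Hence some attempt succeeds. By Step 4 all its orbits are dropped, which is a contradiction.

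\emph{Step 6: conclusion.} Apply Lemma~\ref{count}(a) with the set of rich times as advice. W.h.p.\ the number of harmful switches is at most $KL+2\omega n^{0.8}+O(n)=O(n)$.

A harmful switch at time $t$ also implies that $B_b$ is calm up to $t$. So, outside probability $e^{-n}$, there are $O(n\omega)$ harmful switches in any case. The right side of \eqref{sw} is therefore $o(n\omega)$. By Step 2, the left side is at least $c\delta\omega n(P(\mathcal E)-o(1))$. Thus $P(\mathcal E)\to0$.
\epf

\pf{Lemma~\ref{marg}}
Use Theorem~\ref{calm} with $9\eta^2\le\epsilon/2$. At each step, at most $\epsilon n/2$ entries of $w$ exceed $1$ in modulus. Apply Lemma~\ref{count}(a) in each block, with $Z$ as advice.
\epf

\pf{Theorem~\ref{exc}}
Let $\cT$ be an arbitrary function of $W$, which covers the worst case. Fix a lag $j\ge1$ and $r,r'\in\{r^{\sgn},r^\psi\}$. Suppose first that $\cT\cap(\cT-j)=\emptyset$, with no lower bound on $|\cT|$. Put $\beta=|\cT|/n$ and
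\[
v_t=\begin{pmatrix}r(h_{t-j})\\ r'(h_t)\end{pmatrix},\qquad Z=\frac1n\sum_{t\in\cT}v_tv_t^T .
\]
Define $\tilde Z$ in the same way from standard Gaussian vectors independent of each other and of $W$. W.h.p.\ $\|\tilde Z-\beta I\|\le R:=3+3\sqrt\beta$.

Fix an even $k$ and take the blocks of Theorem~\ref{calm}. Delete from $\cT$ the first $2\ell+j$ times of each segment. This changes $Z$ by $o(n)$ in nuclear norm. Let $Z_{\mathcal U}$ denote the sum restricted to a chain $\mathcal U$, and $Z_b$ the sum restricted to $B_b$.

\emph{Step 1: one chain.} Fix $\lambda>0$. Pass from $\tilde Z_{\mathcal U}$ to $Z_{\mathcal U}$ one segment at a time. For a given segment, put
\[
M=\lambda(\lambda I+Z_{\rm earlier}+\tilde Z_{\rm later})^{-1}.
\]
Its four $n\times n$ corners are given by matrix rules. There are $e^{O(n)}$ such rules as $\cT$ varies.

If $V$ holds the vectors of the segment, adding them increases the log-determinant by $\log\det(I+V^TMV/(\lambda n))$. On white segments,
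\[
V^TMV/n=(\tr M/n)I+O(n^{-0.01})
\]
entrywise. The same holds w.h.p.\ for all Gaussian segments. Every other segment contributes $O(\ell^3)$. By Lemma~\ref{seg},
\[
\log\det(\lambda I+Z_{\mathcal U})-\log\det(\lambda I+\tilde Z_{\mathcal U})=o(n).
\]
The two spectral distributions have bounded means, and the transforms $\int\log(\lambda+x)\,d\mu(x)$ determine $\mu$. So the weak distance between these distributions tends to zero in probability.

\emph{Step 2: all blocks.} Let $Z_b^\flat$ be $Z_b$ with its eigenvalues capped at $9$. W.h.p.\ $\|\tilde Z_b\|\le9$. Step 1 and the rule $M=I$ show that both $\tr Z_b^\flat$ and $\tr Z_b$ equal $\tr\tilde Z_b+o(n)$. Hence $\|Z_b-Z_b^\flat\|_*=o(n)$.

For each chain, the sum of its $Z_b^\flat$ has bounded norm. By Step 1, its spectral moments match those of $\tilde Z_{\mathcal U}$ up to $o(1)$.

Let $Z^\flat=\sum_bZ_b^\flat$. For $q\le k$, each term in the expansion of $\tr(Z^\flat)^q$ involves at most $k$ blocks. By inclusion--exclusion, this trace is a fixed linear combination of the corresponding traces for chains. The same identity holds for $\tilde Z$. Therefore
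\[
\tfrac1{2n}\tr(Z^\flat-\beta I)^k\le R^k+o(1).
\]
The eigenvalues of $Z^\flat-\beta I$ outside $[-2R,2R]$ have total modulus at most $2^{2-k}Rn+o(n)$. Since $k$ is arbitrary, $Z-\beta I$ is a matrix of norm at most $2R$ plus a matrix of nuclear norm $o(n)$.

\emph{Step 3: from residuals to states.} Split a general $\cT$ with $|\cT|\ge n$ according to the parity of $\lfloor t/j\rfloor$, and read off the corners of $Z$. For every fixed $j\ge0$, with $r=r'$ if $j=0$, this gives
\[
\frac1{|\cT|}\sum_{t\in\cT}r(h_{t-j})r'(h_t)^T=1_{j=0}I+E+F,
\]
where $\|E\|\le C\sqrt{n/|\cT|}$ and $\|F\|_*=o(n)$. Times $t<j$ are omitted, and $C$ is absolute. Now substitute
\begin{align*}
x_t&=\sqrt\gamma\sum_{j<D}(\kappa W)^jr^{\sgn}(h_{t-1-j})+(\kappa W)^Dx_{t-D},\\
\psi(h_t)&=\kappa_\psi Wx_t+(\|\psi\|_2^2-\kappa_\psi^2)^{1/2}r^\psi(h_t).
\end{align*}
By regularity the coefficients are summable, and the remainder contributes nuclear norm $O(0.81^Dn)$. A large fixed $D$ gives \eqref{exc1} and \eqref{exc2}.
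\epf

\pf{Theorem~\ref{main}}
\emph{Upper bound.} Let $\Sigma_i/n$ be the posterior covariance of $W_i$, and put $s_i^2=\tau(\Sigma_i)$. Restricting a Gaussian law to a convex set does not increase its covariance \cite{bl}, so $\Sigma_i\preceq I$. Put $\Delta=\hat W^*-W$ and
\[
s^2=\MSE(\hat W^*)=\tfrac1n\sum\nolimits_iE\{s_i^2\}.
\]
Given the data, $x_{t+1,i}h_{t,i}$ is nonnegative and log-concave. Its standard deviation is therefore at most its mean \cite{kpb}, that is,
\[
\bar h_{t,i}:=x_{t+1,i}(\hat W^*x_t)_i\ge\ip{x_t}{\Sigma_ix_t}^{1/2}.
\]
Choose an integer $C_1$ such that $\|E_1\|\le0.1$ in \eqref{exc1} when $|\cT|=C_1n$. On every such set, $\ip{x_t}{\Sigma_ix_t}$ has average at least $s_i^2/4-\epsilon$. So, w.h.p., for every $i$,
\begin{equation}\label{few}
\#\{t<T:\ \bar h_{t,i}<s_i/2-\sqrt\epsilon\}<C_1n .
\end{equation}

Let $\theta=C_2/\alpha$, with $C_2$ a large absolute constant. We may assume that $\theta\le1$, since $s\le1$. Take $\psi(h)=\sgn(h)(1-|h|/(2\theta))_+$. Then $\|\psi\|_2\le C\sqrt\theta$ and $0\le\kappa_\psi\le C\theta^2$. Consider
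\[
\Lambda=\frac1{nT}\sum_{t<T}\sum_is_i\,\psi(h_{t,i})\,(\hat W^*x_t)_i .
\]
Its terms equal $s_i|\psi(h_{t,i})|\bar h_{t,i}$ and are nonnegative. By Lemma~\ref{marg}, all but $2\epsilon n$ agents have at least $c\theta T/2\ge2C_1n$ times with $|h_{t,i}|\le\theta$. With \eqref{few}, this gives
\[
\Lambda\ge c\theta\,\tfrac1n\sum\nolimits_is_i^2-C\sqrt\epsilon .
\]
For an upper bound on $\Lambda$, write $\hat W^*=W+\Delta$. Apply Lemma~\ref{marg} to the level sets of $(s_i)$. The contribution of $W$ is then at most $C\theta^2\frac1n\sum_is_i+o(1)$.

W.h.p.\ $\|\Delta\|\le7$, since $\|\hat W^*\|\le E\{\|W\|\mid\text{data}\}$. By \eqref{exc2} with $\cT=[0,T)$, the contribution of $\Delta$ is at most
\[
C\big(\theta^2+\sqrt{\theta/\alpha}\big)\tfrac1n\sum\nolimits_is_i|\Delta_i|+7\epsilon .
\]
Combine the bounds and take expectations, using $E\{|\Delta_i|\mid\text{data}\}\le s_i\le1$. We obtain
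\[
c\theta s^2\le C\theta^2s+CC_2^{-1/2}\theta s^2+C\sqrt\epsilon+o(1).
\]
For large $C_2$, the second term on the right is absorbed. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\limsup s\le C/\alpha$.

\emph{Lower bound.} Let $W'$ be an independent copy of $W$, and put $B=W+W'/\alpha$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Then
\[
\mathsf H(\text{data})\le\mathsf I(W;B)+\mathsf H(\text{data}\mid B),
\]
and $\mathsf I(W;B)=\frac{n^2}2\log(1+\alpha^2)$.

Given $B$ and the past, assign probability $1/(1+e^{-\alpha y(Bx_t)_i})$ to the outcome $x_{t+1,i}=y$. Given $W$, the expected logarithmic loss is
\[
E\log(1+e^{-\alpha|h_{t,i}|-g})\le2e^{-\alpha|h_{t,i}|}.
\]
Apply Lemma~\ref{marg} at $\theta=j/\alpha$ for $1\le j\le\lceil\log\alpha\rceil+1$. The total expected loss is at most $CnT/\alpha+o(n^2)\le Cn^2$. This bounds $\mathsf H(\text{data}\mid B)$.

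By the Gaussian rate-distortion bound \cite{ct}, every estimator satisfies $\frac{n^2}2\log(1/\MSE)\le\mathsf H(\text{data})$. Hence $\MSE\ge c/(1+\alpha^2)$.

The last claim of the theorem follows because the optimal error is nonincreasing in $T$.
\epf

\end{document}
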